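# Optimal graph-based predictors for causal structure learning from few interventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An intervention on one node of a causal graph reveals the descendants of that node. Graph-based predictors (GBPs) use only these descendant sets, and were proposed as baselines for causal structure learning. We determine, to first order, the best performance that any GBP can achieve on Erdős–Rényi directed acyclic graphs, for every number of interventions, whenever the mean degree is large and the edge probability is small. The answer consists of two explicit formulas. One gives the fraction of the transitive reduction that can be recovered, and the other gives the fraction of experiments whose outcome can be predicted without error. Both limits are attained by polynomial-time predictors with random targets and no tuning parameters, and no adaptive design improves on them. In particular, for $p$ nodes and mean degree $c$ with $c\to\infty$ and $c=o(p)$, almost all of the transitive reduction can be learned from $m$ interventions if and only if $\log(p/m)=o(\min\{c,\log(p/c)\})$. A vanishing fraction of the possible interventions therefore suffices, without conditional independence tests and under arbitrary latent confounding.

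**Keywords** Causal structure learning · Interventional data · Graph-based predictors · Transitive reduction · Random directed acyclic graphs · Experimental design

## 1 Introduction

A perturbation screen intervenes on some variables of a system and records which of the others respond. The result is a subset of the rows of the transitive closure of the causal graph. Richter, Bhamidi and Mukherjee (2023) observed that these rows are informative about the missing ones. They introduced *graph-based predictors* (GBPs), which see only the observed rows, as baselines for causal structure learning (CSL). They proved that one GBP beats random guessing in a class of latent network models, and found that GBPs can outperform established CSL methods on real data. They also defined a posterior predictor, the transitivity assuming predictor (TAP), for which no feasible consistent computation is known.

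This raises the question of how good a GBP can be. Worst-case theory suggests a pessimistic answer. The full set of rows determines the transitive reduction of a directed acyclic graph (DAG) (Aho et al. 1972; Wagner 2001; Bello and Honorio 2018). However, even sparse DAGs on $p$ nodes can require order $p^2$ reachability queries, and hence order $p$ rows (Wang and Honorio 2016). Methods that also test conditional independence need about one single-node intervention per variable in the worst case (Eberhardt et al. 2006; Hou et al. 2026). Moreover, a collection of rows is always consistent with a graph in which no unperturbed node has a child.

We show that typical graphs behave very differently. We work with Erdős–Rényi DAGs, a standard model for CSL benchmarks (see Reisach et al. 2026). For mean degree $c$ and $m$ interventions, put $a=\log(p/m)$ and $L=\log(p/c)$. When $c$ and $L$ are large, the recoverable fraction of the transitive reduction is asymptotically

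$$
\frac{\big[(c-a)_+^2-(c-L)_+^2\big]_+}{c^2-(c-L)_+^2}. \tag{1.1}
$$

The budget enters only through its logarithm. For example, at mean degree $\log p$, a screen of $\sqrt p$ random targets recovers a quarter of all edges with precision tending to one. It also predicts exactly which nodes respond in half of the experiments that were never performed.

The closest results for random graphs concern orientation. Katz et al. (2019) count the interventions needed once the observational equivalence class, and thus the skeleton, is known. Chevalley et al. (2025) use random targets and marginal responses, as we do, and bound the number of true edges that contradict an estimated causal order. They do not estimate which pairs are adjacent. Reisach et al. (2026) obtain approximate causal orders from marginal dependence in observational data. Polylogarithmically many experiments can suffice for sparse graphs if each perturbs many nodes at once (Kocaoglu et al. 2017). We know of no earlier result that recovers edges between unperturbed nodes from the descendant sets of $o(p)$ single targets.

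Our algorithms are built from familiar ideas. Set cover was used to infer regulators by Ideker et al. (2000). Greedy covering appears in cascade inference (Netrapalli and Sanghavi 2012) and in group testing (Aldridge et al. 2014). Inclusion between sets of effects underlies nested effects models (Markowetz et al. 2005). Ancestor counts in random DAGs are also well studied (Barak and Erdős 1984; Simon et al. 1993; Pittel and Tungol 2001). The difficulty here is that the sets to be covered are generated by the unknown graph itself. They are nested and strongly dependent, and non-ancestors can pass the inclusion test.

We make three contributions.

- *Recovery of edges.* A greedy GBP finds the edges whose deletion would change an observed row, up to a negligible number of errors. We count these edges and obtain (1.1).
- *Prediction of unperformed experiments.* We determine the fraction of rows that can be predicted exactly, and show that a simple inclusion rule attains it.
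- *Optimality.* Both limits hold against all predictors and all adaptive designs, even those given the causal order and the edge probability.

Section 2 fixes the setting, and Sect. 3 presents the predictors and the theorems. Section 4 evaluates the limits in several regimes, and Sect. 5 discusses their scope. All proofs are in Appendix A.

## 2 Notation and background

### 2.1 Contextualization within CSL

We assume that an intervention on $k$ reveals exactly the descendants of $k$. This is the acyclic case of Assumptions 2.3 and 3.11 of Richter et al. (2023). It corresponds to the interventional faithfulness condition of Chevalley et al. (2025), under which an intervention shifts the marginal law of a variable if and only if that variable is a descendant of the target. Latent common causes do not alter descendant sets and are unrestricted.

### 2.2 Notation and basic definitions

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$. Write $u\preceq v$ if $u=v$ or there is a directed path from $u$ to $v$, and $u\prec v$ if also $u\ne v$. Put $\mathrm{An}(v)=\{u:u\preceq v\}$. The *row* of $k$ is $\mathcal D_k=\{v:k\preceq v\}$. The *transitive reduction* $T\subseteq E$ consists of the edges $(u,v)$ for which there is no other path from $u$ to $v$.

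Given a set of targets $\mathcal I\subseteq V$, the *signature* of $v$ is

$$\mathcal A_v=\mathrm{An}(v)\cap\mathcal I=\{i\in\mathcal I:v\in\mathcal D_i\}.$$

The signatures are the columns of the observed matrix. They satisfy

$$\mathcal A_v^\circ:=\mathcal A_v\setminus\{v\}=\bigcup_{u:(u,v)\in E}\mathcal A_u. \tag{2.1}$$

**Assumption 2.1** Each pair $(u,v)$ with $u<v$ is an edge independently with probability $q\in(0,1)$.

**Definition 2.2** A *design* selects targets one at a time and then stops. Each decision may depend on the rows seen so far and on private randomness independent of $G$. The design has *budget* $m\in(0,p]$ if $\mathbb E|\mathcal I|\le m$. The *random design* includes each node independently with probability $\rho=m/p$. A *GBP* is any function of the targets, their rows and the private randomness.

Designs and GBPs may thus use $q$ and the order of the labels. The predictors that we construct use neither, so all results also hold when the labels are randomly permuted.

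Throughout, logarithms are natural and

$$\lambda=-\log(1-q),\quad c=\lambda p,\quad L=\log\frac1\lambda,\quad a=\log\frac pm,\quad h=\min\{c,L\},\quad \eta=\log h .$$

We assume $h\ge h_0$ for a sufficiently large absolute constant $h_0$. Then $\lambda$ is close to $q$, and $c$ is essentially the mean degree. All constants in $O(\cdot)$ are absolute. Finally, define

$$\Phi(a)=\frac1\lambda\int_0^c\big(\min\{y,L\}-a\big)_+\,dy=\frac{\big[(c-a)_+^2-(c-L)_+^2\big]_+}{2\lambda}. \tag{2.2}$$

The function $\Phi$ is $p$-Lipschitz, vanishes for $a\ge h$, and satisfies $ph/2\le\Phi(0)\le ph$. The ratio in (1.1) is $\Phi(a)/\Phi(0)$.

## 3 Construction and theory

### 3.1 Pivotal edges

**Definition 3.1** For a parent $u$ of $v$, a target $i\in\mathcal A_u$ is *private* to $u$ if it lies in the signature of no other parent of $v$. The edge $(u,v)$ is *pivotal* if $u$ has a private target. Let $\Pi$ be the set of pivotal edges.

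Deleting $(u,v)$ changes the row of $i$ if and only if it disconnects $i$ from $v$. An edge is therefore pivotal exactly when its deletion changes an observed row. We have $\Pi\subseteq T$, with equality when $\mathcal I=V$.

The next lemma says that the remaining edges can only be guessed.

**Lemma 3.2** *Consider any design, and any GBP that returns an edge set $\tilde E$ and rows $\tilde{\mathcal D}_k$. Then:*

*(a) $\mathbb E|\tilde E\cap E|\le \mathbb E|\Pi|+\frac q{1-q}\,\mathbb E|\tilde E\setminus E|$.*

*(b) For each $k$, the probability that $\tilde{\mathcal D}_k=\mathcal D_k$ and $k$ has an outgoing edge in $T\setminus\Pi$ is at most $q/(1-q)$.*

### 3.2 Greedy cover predictor

A pivotal edge leaves a trace in the data, but other graphs produce the same trace. Guided by (2.1), we choose among them by covering each signature greedily.

---

**Algorithm 1** Greedy cover predictor (GCP)

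**Input:** the signatures $(\mathcal A_v)_{v\in V}$.

For each $v\in V$:

1. Call $w\neq v$ a *candidate* if $\mathcal A_w\subseteq\mathcal A_v^\circ$. Set $U=\mathcal A_v^\circ$.
2. While $U\ne\emptyset$:
   - Pick a candidate $w$ maximizing $|\mathcal A_w\cap U|$. Break ties in favour of larger $|\mathcal A_w|$, and then arbitrarily.
   - Add $(w,v)$ to $\hat E$ and replace $U$ by $U\setminus\mathcal A_w$.

**Output:** $\hat E$.

---

The algorithm terminates by (2.1). If the counts $|\mathcal A_w\cap U|$ are updated as elements leave $U$, it runs in time $O(p^2(1+|\mathcal I|))$. The following theorem is our main result.

**Theorem 3.3** *Let Assumption 2.1 hold with $h\ge h_0$, and let $0<m\le p$.*

*(i) Under the random design, the GCP satisfies*

$$\mathbb E|\hat E\,\triangle\,\Pi|=O(p\log^2h),\qquad \mathbb E\big||\Pi|-\Phi(a)\big|=O(p\log h).$$

*(ii) For every design with budget $m$ and every GBP $\tilde E$,*

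$$\mathbb E|\tilde E\cap E|\le\Phi(a)+q\,\mathbb E|\tilde E|+O(p\log h).$$

*(iii) Over all designs with budget $m$ and all GBPs,*

$$\inf\frac{\mathbb E|\tilde E\,\triangle\,T|}{\mathbb E|T|}=1-\frac{\Phi(a)}{\Phi(0)}+O\Big(\frac{\log^2h}{h}\Big),$$

*and the GCP with the random design attains the right-hand side.*

Taking $m=p$ in (i) gives $\mathbb E|T|=\Phi(0)+O(p\log h)$. The transitive reduction thus has order $h$ edges per node, while the GCP differs from $\Pi$ in only $O(\log^2h)$ edges per node. The term $q\,\mathbb E|\tilde E|$ in (ii) is the yield of blind guessing.

The integral in (2.2) gives $1-2a/h\le\Phi(a)/\Phi(0)\le(1-a/h)_+$. Hence (iii) has the following consequence.

**Corollary 3.4** *Let $h\to\infty$. Some design with budget $m$ and some GBP achieve $\mathbb E|\tilde E\triangle T|=o(\mathbb E|T|)$ if and only if $\log(p/m)=o(h)$.*

**Remark 3.5** The following heuristic explains (2.2). Place node $v$ at position $\lambda v$. Its ancestors multiply at unit exponential rate, until they reach the start of the order or saturate at distance $L$. A parent at distance $t$ then has about $\exp(\min\{\lambda v,L\}-a-t)$ private targets. The pivotal parents should therefore be those within distance $\min\{\lambda v,L\}-a$, and there is on average one parent per unit distance.

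### 3.3 Inclusion predictor

We now turn to the prediction of missing rows, the task for which GBPs were introduced. Lemma 3.13 of Richter et al. (2023) shows that $k\preceq v$ is impossible unless $\mathcal A_k\subseteq\mathcal A_v$. Our predictor accepts every pair that passes this test.

**Definition 3.6** The *inclusion predictor* is $\hat{\mathcal D}_k=\{v:\mathcal A_k\subseteq\mathcal A_v\}$.

**Theorem 3.7** *Let Assumption 2.1 hold with $h\ge h_0$, and let $0<m\le p$.*

*(i) Under the random design,*

$$\frac1p\sum_{k}\mathbb P\big[\hat{\mathcal D}_k=\mathcal D_k\big]\ \ge\ \frac{(h-a)_+}{c}-O(h^{-1/2}).$$

*(ii) Suppose that $c\le L$ or $m\le ph^{-6}$. For every design with budget $m$ and every GBP,*

$$\frac1p\sum_{k}\mathbb P\big[\tilde{\mathcal D}_k=\mathcal D_k\big]\ \le\ \frac{(h-a)_+}{c}+O\Big(\frac{\log h}{h}\Big).$$

### 3.4 Comparison with other predictors

The upper bounds apply to Bayes predictors under Assumption 2.1, which are the acyclic counterparts of the TAP. For the two losses above, computing the posterior therefore gives no first-order gain.

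The bounds also apply to methods that use the raw data, in the worst case over causal mechanisms. To see this, let each variable be the maximum of its parents, with value $0$ if it has none, and let an intervention set its target to $1$. The readout of an intervention on $i$ is then the indicator of $\mathcal D_i$, so every CSL method is a GBP in this model. A guarantee beyond our limits must use an assumption on the mechanisms beyond that of Sect. 2.1.

## 4 Consequences for simulated benchmarks

The table lists the limits given by Theorems 3.3 and 3.7 for fixed $\beta,\delta\in(0,1)$.

| Mean degree $c$ | Budget $m$ | Fraction of $T$ recovered | Fraction of rows exact |
|---|---|---|---|
| $c\to\infty$, $c\le L$ | $p/c$ | $1$ | $1$ |
| $c\to\infty$, $c\le L$ | $pe^{-\delta c}$ | $(1-\delta)^2$ | $1-\delta$ |
| $\log p$ | $p^\beta$ | $\beta^2$ | $\beta$ |
| $2\log p$ | $p^\beta$ | $\beta(2+\beta)/3$ | $\beta/2$ |
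| $\log^2p$ | $p^\beta$ | $\beta$ | $0$ |

In every line the precision of the GCP tends to one in probability. On average at most $2\rho\,\mathbb E|T|$ edges of $T$ touch a target, so almost all recovered edges join two unperturbed nodes. In the first three lines $\mathbb E|T|\sim\mathbb E|E|$, and the fractions refer to the whole causal graph.

Much smaller screens remain informative. For $c=\log^2p$ and $m=\exp((\log\log p)^3)$, Theorem 3.3(i) shows that the GCP finds $(1+o(1))\,p\log m$ true edges, again with precision tending to one.

The theorems also cover large constant degree. Fix any $\rho,\varepsilon>0$, then a sufficiently large $c$, and let $p\to\infty$. The expected structural Hamming distance of the GCP from $G$ is eventually at most $\varepsilon\,\mathbb E|E|$. The inclusion predictor gets an expected fraction of at least $1-\varepsilon$ of the rows exactly right.

## 5 Discussion

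On Erdős–Rényi DAGs, a predictor that sees only which variables respond can be a consistent structure learner with a vanishing fraction of the interventions. Accurate prediction of held-out interventions on such a benchmark therefore does not by itself show that a method has learned anything about the mechanisms. Theorems 3.3 and 3.7 give the performance that must be exceeded to demonstrate the use of further information.

The results have limitations. The constants in the proofs are large, and we have not studied small graphs numerically. The rows are assumed to be exact, whereas real effects attenuate along paths and are measured with error. Finally, the graph is acyclic and homogeneous, so we do not settle the questions of Richter et al. (2023) about computing the TAP for cyclic graphs. The corresponding limits for noisy rows are the most useful next problem.

## Appendix A: Proofs

Since $h\ge h_0$, we have $\lambda\le e^{-h}$, $\lambda/2\le q\le\lambda$, $\lambda h\le1$ and $h\le p$. The *length* of a pair $(u,v)$ is $\lambda(v-u)$.

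### Appendix A.1: Proof of Lemma 3.2

Fix the private randomness. Deleting an edge $e\in E\setminus\Pi$ changes none of the rows requested on $G$. By induction over the experiments, the design selects the same targets on $G-e$, and the GBP returns the same output. Moreover, $\mathbb P[G]=\frac q{1-q}\mathbb P[G-e]$.

(a) For fixed $e$, the map $G\mapsto G-e$ injects the event $\{e\in\tilde E\cap(E\setminus\Pi)\}$ into $\{e\in\tilde E\setminus E\}$. Sum over $e$.

(b) For each $G$ in the event, choose an edge $e=(k,v)\in T\setminus\Pi$. On $G-e$, the node $v$ is the smallest element of the predicted row of $k$ that is missing from the true row. Hence $G-e$ determines $G$, and the map $G\mapsto G-e$ is injective. ∎

### Appendix A.2: Preliminary estimates

In this section and the next, the design is the random design. We use two observations repeatedly.

*Path counting.* Fix $n$ nodes between $x$ and $v$. The probability of a path from $x$ to $v$ with all inner nodes among them is at most the expected number of such paths, which is

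$$q(1+q)^n\le\lambda e^{\lambda n}. \tag{A1}$$

*Removing an ancestor set.* Let $\mathcal F_z$ be generated by $\mathrm{An}(z)$, the edges with head in $\mathrm{An}(z)$, and $\mathcal A_z$. The event $\{\mathrm{An}(z)=B\}$ depends only on pairs with head in $B$. Given $\mathcal F_z$, all other edge and target indicators are therefore independent with their original laws. In particular, the graph $G_z$ induced on $V\setminus \mathrm{An}(z)$ is again a random DAG with edge probability $q$.

No path enters $\mathrm{An}(z)$ from outside. Hence a node $x$ of $G_z$ has ancestor set $\mathrm{An}(x)\setminus \mathrm{An}(z)$ and signature $\mathcal A_x\setminus\mathcal A_z$ in $G_z$. For every $x\in V$ we write

$$\xi_z(x)=\lambda\,\big|\{x'<x:\ x'\notin \mathrm{An}(z)\}\big|,\qquad \sigma_z(x)=|\mathcal A_x\setminus\mathcal A_z|.$$

**Lemma A.1** *In a random DAG with edge probability $q$, let $x$ be preceded by exactly $n$ nodes. Put $Z=|\mathrm{An}(x)|$ and $Y=|\mathcal A_x|$.*

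*(a) For integers $j\ge0$, $\mathbb P[Z>j]\le(1-e^{-\lambda n})^j$. Hence $\mathbb EZ^r\le r!\,e^{r\lambda n}$ for integers $r\ge1$, and*

$$\mathbb EY\le\rho e^{\lambda n},\qquad \mathbb E[Y(Y-1)]\le2\rho^2e^{2\lambda n}.$$

*(b) For $\theta\ge2\lambda$, $\mathbb Ee^{-\theta Z}\le4e^{-\lambda n}/\theta$. Hence $\mathbb P[Y=0]\le4e^{-\lambda n}/\rho$ if $\rho\ge2\lambda$, and*

$$\mathbb P[Y\le j]\le22\,j\,e^{-\lambda n}/\rho\qquad\text{for real }1\le j\le\rho/(4\lambda).$$

*(c) For $s\ge 0$, $\mathbb P[\lambda(n+1-Z)>L+2s]\le3e^{-s}$.*

*Proof* We use the standard pure-birth description of the ancestor count (cf. Simon et al. 1993). Scan backwards from $x$. When $j$ ancestors have been found, including $x$, the next node is an ancestor with probability $1-e^{-\lambda j}$. The waiting times can thus be written $\tau_j=\lceil\varepsilon_j/(\lambda j)\rceil$ with independent standard exponentials $\varepsilon_j$. We have $Z>j$ if and only if $\tau_1+\dots+\tau_j\le n$.

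By Rényi (1953), $\sum_{r=k}^j\varepsilon_r/r$ is distributed as the $k$-th largest of $j$ independent standard exponentials. Taking $k=1$ gives

$$\mathbb P[Z>j]\le(1-e^{-\lambda n})^j,\qquad \mathbb P[Z\le j]\le je^{-\lambda(n-j)}.$$

The first bound says that $Z$ is dominated by a geometric variable with mean $e^{\lambda n}$. Since $Y$ is $\mathrm{Bin}(Z,\rho)$ given $Z$, part (a) follows.

The second bound gives

$$\mathbb Ee^{-\theta Z}=(1-e^{-\theta})\sum_{j\ge1}e^{-\theta j}\,\mathbb P[Z\le j]\le\theta e^{-\lambda n}\sum_{j\ge1}je^{-\theta j/2}\le\frac{4e^{-\lambda n}}\theta .$$

To finish (b), use $\mathbb P[Y=0]\le\mathbb Ee^{-\rho Z}$ and $\mathbb P[Y\le j]\le e\,\mathbb Ee^{-Y/j}\le e\,\mathbb Ee^{-\rho Z/(2j)}$.

For (c), note that $n+1-Z\le\sum_{j\ge1}(\tau_j-1)$. The function $f(y)=1-e^{-\lambda y}$ is log-concave on $(0,\infty)$, and $f(1)\le2f(1/2)$. Therefore

$$\mathbb Ee^{\lambda(n+1-Z)/2}\le\prod_{j\ge1}\frac{f(j)}{f(j-\frac12)}\le2\prod_{j\ge2}\Big(\frac{f(j)}{f(j-1)}\Big)^{1/2}=2q^{-1/2}\le3e^{L/2}.$$

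Markov's inequality completes the proof. ∎

### Appendix A.3: Proof of Theorem 3.3(i)

Fix a node $v$. Unless stated otherwise, "parent" means parent of $v$. Put

$$H=\min\{\lambda v,L\}\le h,\qquad b=b_v=H-a,\qquad d(x)=\lambda(v-x).$$

Note that $e^b\le\rho/\lambda$. Let $\hat E_v$ be the set of nodes picked for $v$, let $\Pi_v$ be the set of pivotal parents, and let $W_v$ be the set of parents with $d(u)\le b$. Our aim is to show that

$$\mathbb E|\hat E_v\triangle W_v|=O(\eta^2),\qquad\mathbb E|\Pi_v\triangle W_v|=O(\eta). \tag{A2}$$

For any $u<v$, let $\mathcal P_u$ be the set of targets in $\mathcal A_u$ that lie in the signature of no parent other than $u$. This set does not depend on whether $(u,v)$ is an edge.

**Lemma A.2** *If $b\ge15\eta$, the following hold with probability $1-O(h^{-4})$.*

- *(P1) At most $1/\lambda$ ancestors $x$ of $v$ have $d(x)\le H-\eta$.*
- *(P2) At least two parents have $d(u)\le5\eta$.*
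- *(P3) Every parent with $d(u)\le b-10\eta$ has $|\mathcal P_u|\ge h^{-6}e^{b-d(u)}$.*

*Proof* By Lemma A.1(a), (P1) fails with probability at most $\exp(-\lfloor1/\lambda\rfloor e^{\eta-H})\le e^{-h/2}$. Property (P2) fails with probability at most $(1+5\eta)e^{-5\eta+2\lambda}$.

For (P3), fix $u<v$ with $d(u)\le b-10\eta$. Let $B$ be the ancestor set of $v$ when the pair $(u,v)$ is ignored. By (A1), $\mathbb P[u\in B]\le\lambda e^{d(u)}\le h^{-10}$. Except with probability $e^{-h/2}$, the set $B\subseteq\mathrm{An}(v)$ obeys the bound in (P1).

Condition on such a set $B$ with $u\notin B$. As in Appendix A.2, the graph on $V\setminus B$ is a random DAG, and $\mathcal P_u$ is the signature of $u$ in it. There $u$ is preceded by $n$ nodes, with $\lambda n\ge H-\eta-d(u)-2$. Lemma A.1(b) with $j=h^{-6}e^{b-d(u)}$ gives $\mathbb P[|\mathcal P_u|\le j\mid B]=O(h^{-5})$.

All these events are independent of the edge $(u,v)$. Multiplying by $q$ and summing over the at most $h/\lambda$ choices of $u$ proves the claim. ∎

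Next we bound what remains to be covered once one parent $z$ has been found. For $z<v$ and $y\ge0$, define

$$
\begin{aligned}
F(z,y)&=\{u\text{ a parent}:\ \xi_z(u)\le y,\ \sigma_z(u)>0\},\\
Q(z,y)&=\{x\notin \mathrm{An}(z):\ x\preceq u\text{ for a parent }u\text{ with }\xi_z(u)\le y\},\\
S_1(z,y)&=\sum_{x\in Q(z,y)}\sigma_z(x),\\
S_2(z,y)&=\sum_{x\in Q(z,y)}\sigma_z(x)(\sigma_z(x)-1)\,e^{-\xi_z(x)}.
\end{aligned}
$$

These objects, and $\xi_z(v)$, do not depend on whether $(z,v)$ is an edge.

**Lemma A.3** *For $z<v$, $y\ge0$ and $s\ge1$:*

*(a) $\mathbb P[\xi_z(v)>H+d(z)+2s]\le3e^{-s}$.*

*(b) $\mathbb ES_1(z,y)\le(y+1)\rho e^y$ and $\mathbb ES_2(z,y)\le2(y+1)\rho^2e^y$.*

*(c) $\mathbb P[|F(z,y)|>2(y-a)_++4s]\le2e^{-s}$.*

*Proof* Part (a) follows from Lemma A.1(c) applied to $z$, together with the bound $\xi_z(v)\le\lambda v$.

For (b) and (c), condition on $\mathcal F_z$. By (A1), a node $x$ of $G_z$ lies in $Q(z,y)$ with probability at most $\lambda e^{y-\xi_z(x)}$. This event depends on edges with head after $x$, so it is independent of $\sigma_z(x)$. At most $y/\lambda+1$ nodes of $G_z$ have $\xi_z(x)\le y$. Lemma A.1(a) now gives (b).

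The expected number of $u\in F(z,y)$ with $\xi_z(u)\le a-s$ is at most $\sum_{n:\lambda n\le a-s}q\rho e^{\lambda n}\le e^{-s}$. The number of parents in $G_z$ with $a-s<\xi_z(u)\le y$ is binomial with mean $\mu\le(y-a)_++s+\lambda$. It exceeds $2\mu+s$ with probability at most $e^{(e-1)\mu-2\mu-s}\le e^{-s}$. This proves (c). ∎

We also use the usual bound for greedy covering (Johnson 1974). Suppose that at some stage $|U|\le K$ and $r$ candidates cover $U$. Each further pick removes at least a fraction $1/r$ of $U$, so

$$\text{the number of further picks is at most }1+r\log(1+K). \tag{A3}$$

**Lemma A.4** *For every $v$, we have $(\mathbb E|\Pi_v|^2)^{1/2}=O(b_++\eta)$ and $(\mathbb E|\hat E_v|^2)^{1/2}=O((b_++\eta)^2)$.*

*Proof* Both sets are empty if $v$ has no parent. Let $s\ge1$ and $y=H+3s$. The probability that $v$ has parents, but none with $d(z)\le s$, is at most $e^{\lambda-s}$. By Lemma A.3, Markov's inequality and a union bound, with probability at least $1-6se^{-s}$ every parent $z$ with $d(z)\le s$ satisfies

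$$\xi_z(v)\le y,\qquad|F(z,y)|\le2b_++10s,\qquad S_1(z,y)\le(y+1)e^{b+4s}.$$

Take such a parent $z$. The set $F(z,y)\cup\{z\}$ contains $\Pi_v$ and covers $\mathcal A_v^\circ$. After the first pick, $|U|\le|\mathcal A_v^\circ\setminus\mathcal A_z|\le S_1(z,y)$. By (A3), outside an event of probability $O(se^{-s})$,

$$|\Pi_v|=O(b_++s),\qquad|\hat E_v|=O\big((b_++\eta+s)^2\big).$$

Integrating these tail bounds proves the lemma. ∎

Lemma A.4 proves (A2) when $b<200\eta$. From now on assume $b\ge200\eta$, and put $t_0=\lfloor b-140\eta\rfloor$. Call a parent *near* if $d(u)\le37\eta$, and *good* if $d(u)<t_0$. Near parents are good. For a near parent $z$ and an integer $0\le t\le t_0$, set

$$\Gamma_t=e^{b-t}\ge h^{140},\qquad y_{z,t}=H+d(z)+11\eta-t,$$

$$U_{z,t}=\mathcal A_v^\circ\setminus\Big(\mathcal A_z\cup\bigcup_{u\text{ a parent},\ d(u)<t}\mathcal A_u\Big).$$

Let $\mathcal G$ be the event that (P1)–(P3) hold and that, for all such $z$ and $t$,

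$$\xi_z(v)\le H+d(z)+10\eta,\qquad|F(z,y_{z,t_0})|\le400\eta, \tag{A4}$$

$$S_1(z,y_{z,t})\le h^{19}e^{d(z)}\Gamma_t,\qquad S_2(z,y_{z,t})\le h^{19}e^{d(z)}\rho\,\Gamma_t. \tag{A5}$$

This event belongs to $\mathcal F_v$. We have $y_{z,t}+1\le2h$, $\rho e^{y_{z,t}}=h^{11}e^{d(z)}\Gamma_t$ and $y_{z,t_0}-a\le189\eta$. For fixed $z$, Lemma A.3 with $s=5\eta$ shows that (A4) fails with probability $O(h^{-5})$. For fixed $z$ and $t$, Markov's inequality shows that (A5) fails with probability $O(h^{-7})$. Summing over $t$, and over $z$ with weight $q$, gives $\mathbb P[\mathcal G]=1-O(h^{-4})$.

We record two consequences of $\mathcal G$. By (P1), at least $(t-2)/\lambda$ nodes with $0<d(x)\le t$ lie outside $\mathrm{An}(v)$, and hence outside $\mathrm{An}(z)$. Together with (A4), this shows that

$$\text{every parent with }d(u)\ge t\text{ has }\xi_z(u)\le y_{z,t}. \tag{A6}$$

In the same way, $\xi_v(v)\ge H-\eta-2$. Therefore

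$$\xi_z(x)-\xi_v(x)\le\xi_z(v)-\xi_v(v)\le49\eta\qquad\text{for all }x\le v. \tag{A7}$$

Call a candidate an *impostor* if it is not an ancestor of $v$. The main step is to show that no impostor covers much of any set $U_{z,t}$.

**Lemma A.5** *With probability $1-O(h^{-4})$, the event $\mathcal G$ holds and, for every near parent $z$, every integer $0\le t\le t_0$ and every impostor $w$,*

$$|U_{z,t}|\le h^{56}\Gamma_t,\qquad|\mathcal A_w\cap U_{z,t}|<h^{-12}\Gamma_t.$$

*Proof* Condition on $\mathcal F_v$, suppose that $\mathcal G$ holds, and fix $z$ and $t$. Give each $x\prec v$ the weight $\omega(x)=|\mathcal A_x\cap U_{z,t}|\le\sigma_z(x)$.

If $\omega(x)>0$, then $x\notin \mathrm{An}(z)$ and every parent $u\succeq x$ has $d(u)\ge t$. Thus $x\in Q(z,y_{z,t})$ by (A6). Now (A5) and (A7) give

$$|U_{z,t}|\le\sum_x\omega(x)\le h^{56}\Gamma_t,\qquad\sum_x\omega(x)(\omega(x)-1)e^{-\xi_v(x)}\le h^{105}\rho\,\Gamma_t. \tag{A8}$$

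Call a node of $G_v$ *dark* if its signature in $G_v$ is empty. Every impostor is dark, and so are all its ancestors in $G_v$. Put $\gamma=h^{-14}\Gamma_t\geq 2$. Call $x\prec v$ *heavy* if $\omega(x)>\gamma$, and *light* otherwise.

*Heavy nodes.* Edges from $\mathrm{An}(v)$ into $G_v$ are independent of which nodes are dark. By Lemma A.1(b), a node $x\preceq v$ has a dark child with probability at most

$$\sum_{n\ge\xi_v(x)/\lambda}q\,\frac{4e^{-\lambda n}}{\rho}=\frac{4e^{-\xi_v(x)}}\rho .$$

For $x=v$ this is at most $4e^2he^{-b}=O(h^{-7})$. By (A8), its sum over heavy $x$ is at most

$$8\gamma^{-2}h^{105}\Gamma_t=8h^{133}/\Gamma_t\le8h^{-7}.$$

So, except with probability $O(h^{-7})$, neither $v$ nor any heavy node has a dark child.

*Light nodes.* For $w$ in $G_v$, let $Z_w$ be its number of ancestors in $G_v$. Let $X_w$ be the total weight of the light nodes that have an edge to one of these ancestors. Given $G_v$, the variable $X_w$ is a sum of independent terms in $[0,\gamma]$, with mean at most $\lambda Z_wh^{56}\Gamma_t$. It is independent of the targets in $G_v$. With $M=h^2$, Chernoff's bound gives

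$$\mathbb P[w\text{ dark},\ X_w\ge M\gamma\mid G_v]\le e^{-\rho Z_w}\big(e\lambda h^{68}Z_w\big)^M\le e^{-\rho Z_w/2}\big(2h^{70}\lambda/\rho\big)^M .$$

The last step uses $Z^Me^{-\rho Z/2}\le(2M/(e\rho))^M$. By Lemma A.1(b),

$$\sum_w\mathbb Ee^{-\rho Z_w/2}\le\frac{8}{\rho q}\le\frac{16}{\rho\lambda}.$$

Also $2h^{70}\lambda/\rho\le2h^{70}e^{-b}\le1/e$ and $1/\rho\le e^h$. The probability that some dark $w$ has $X_w\ge M\gamma$ is therefore at most $32h^{70}e^{2h+1-h^2}=O(h^{-7})$.

*Conclusion.* Suppose that neither exceptional event occurs, and let $w$ be an impostor. A path from $i\in\mathcal A_w\cap U_{z,t}$ to $w$ leaves $\mathrm{An}(v)$ along an edge from some node $x$ to a dark ancestor of $w$. This $x$ must be light, and $i\in\mathcal A_x$. Hence

$$|\mathcal A_w\cap U_{z,t}|\le X_w<M\gamma=h^{-12}\Gamma_t.$$

There are at most $h+1$ values of $t$, and the expected number of near parents is at most $37\eta$. A union bound completes the proof. ∎

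*Proof of Theorem 3.3(i)* We follow the algorithm on the event of Lemma A.5. Say that a pick $x$ *serves* a parent $u$ if $x\preceq u$ and $\mathcal A_x=\mathcal A_u$.

Every pick $x$ that is not an impostor serves a parent. Indeed, $x\preceq u$ for some parent $u$, so $\mathcal A_x\subseteq\mathcal A_u$, and the selection rule forces equality. Distinct picks have distinct signatures, and so serve distinct parents. By (P3), a pick that serves a good parent serves no other parent.

*Step 1: the first pick serves a near parent.* Let $u_1,u_2$ be as in (P2), so that $|\mathcal P_{u_1}|\ge h^{-11}e^b$. For an impostor $w$,

$$|\mathcal A_w\setminus\mathcal A_{u_1}|=|\mathcal A_w\cap U_{u_1,0}|<h^{-12}e^b.$$

Since $\mathcal P_{u_1}\subseteq U_{u_2,0}$, we also have $|\mathcal A_{u_1}\setminus\mathcal A_w|>(h^{-11}-h^{-12})e^b$. Thus $|\mathcal A_w|<|\mathcal A_{u_1}|$, and the first pick serves some parent $z$.

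Suppose that $d(z)>37\eta$. Applying (A5) and (A6) to $u_1$ with $t=\lceil36\eta\rceil$ gives

$$|\mathcal A_z\setminus\mathcal A_{u_1}|\le h^{-12}e^b<|\mathcal P_{u_1}|\le|\mathcal A_{u_1}\setminus\mathcal A_z|.$$

This contradicts the maximality of $|\mathcal A_z|$. So $z$ is near. Write $F=F(z,y_{z,t_0})$.

*Step 2: all good parents are served before any impostor is picked.* Suppose that every pick so far has served a parent and that some good parent is unserved. Let $u$ be the unserved good parent with smallest $d(u)$, and put $t=\lfloor d(u)\rfloor$. Then $\mathcal P_u\subseteq U\subseteq U_{z,t}$.

The candidate $u$ covers at least $h^{-7}\Gamma_t$ elements of $U$, while each impostor covers fewer than $h^{-12}\Gamma_t$. So the algorithm continues, and its next pick serves a parent. That parent has $\sigma_z>0$, so by (A6) it is good or belongs to $F$.

*Step 3: few picks remain.* Once all good parents are served, $U\subseteq U_{z,t_0}$. This set has at most $h^{197}$ elements and is covered by $F$. By (A3) and (A4), there are $O(\eta^2)$ further picks. In total, $O(\eta^2)$ picks serve no good parent.

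*Step 4: good parents are served by themselves.* If a good parent $u$ is served by some $x\ne u$, then a parent of $u$ has the same signature as $u$. In that case $u$ has at most one pivotal parent.

Since $b_u\ge b-d(u)\ge140\eta$, Lemma A.2 applied to $u$ shows that the latter event has probability $O(h^{-4})$. It is independent of the edge $(u,v)$. The expected number of good parents affected is therefore $O(h^{-3})$.

*Step 5: collecting the errors.* On the event of Lemma A.5, all good parents are pivotal, and all other pivotal parents lie in $F$. The expected number of elements of $W_v$ that are not good is $O(\eta)$. By Lemma A.4 and the Cauchy–Schwarz inequality, the complement of the event contributes $O(h^{-2}\cdot h^2)=O(1)$ to each expectation in (A2). Together with Steps 1–4, this proves (A2).

Finally, the edges $(u,v)$ with $u\in W_v$ form the set

$$W(a)=\{(u,v)\in E:\ \lambda u\ge a,\ \lambda(v-u)\le L-a\}.$$

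Its size is binomial, with mean

$$\sum_v\big((b_v)_++O(1)\big)=\Phi(a)+O(p) \tag{A9}$$

and standard deviation $O(\sqrt{ph})=O(p)$. Summing (A2) over $v$ proves both assertions. ∎

### Appendix A.4: Proof of Theorem 3.3(ii) and (iii)

The next lemma holds even if the targets are chosen with full knowledge of $G$.

**Lemma A.6** *Let $6\eta\le a\le h$, and let $\mathcal I$ be any random set with $\mathbb E|\mathcal I|\le pe^{-a}$.*

*(a) The expected number of nodes $k$ with $\lambda k\le a-4\eta$ and $\mathcal A_k\ne\emptyset$ is $O(ph^{-3})$.*

*(b) If $c>L$, the expected number of pivotal edges of length greater than $L-a+3\eta$ is $O(p/h)$.*

*Proof* For any variables $Y_i\ge0$ and any $y\ge0$,

$$\mathbb E\sum_{i\in\mathcal I}Y_i\le ype^{-a}+\sum_{i\in V}\mathbb E(Y_i-y)_+. \tag{A10}$$

(a) Put $a'=a-4\eta$, and let $Y_i$ count the descendants $k$ of $i$ with $\lambda k\le a'$. Lemma A.1(a), with the order reversed, gives $\mathbb P[Y_i>j]\le(1-e^{-a'})^j$. For $y=\lceil2he^{a'}\rceil$ we obtain $\mathbb E(Y_i-y)_+\le e^{a'-2h}\le e^{-h}$. Now apply (A10).

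(b) Here $\lambda=e^{-h}$. Put $t=L-a+3\eta$. Let $Y_i$ count the edges $(u,v)$ of length greater than $t$ for which $u$ is the only parent of $v$ in $\mathcal D_i$. Every pivotal edge of length greater than $t$ is counted by $Y_i$ for some $i\in\mathcal I$.

Extend $G$ to all positive integers, which can only increase $Y_i$. List the descendants of $i$ as $i=x_1<x_2<\cdots$. The gaps $x_{j+1}-x_j$ are the waiting times $\tau_j$ from the proof of Lemma A.1.

Let $J_j\subseteq\{1,\dots,j\}$ index the parents of $x_{j+1}$ among $x_1,\dots,x_j$. The sets $J_j$ are independent. Each is a $q$-random subset conditioned to be nonempty, so

$$\mathbb P[J_j=\{k\}]=\pi_j:=\frac{e^\lambda-1}{e^{\lambda j}-1},\qquad j\pi_j\le\min\{1,\ 2(1+\lambda j)e^{-\lambda j}\}.$$

The length of $(x_k,x_{j+1})$ is at most $\lambda j+\sum_{r=k}^j\varepsilon_r/r$. By Rényi's representation, the sum exceeds $\log(j/k)+2$ with probability at most $\binom jk(ke^{-2}/j)^k\le e^{-k}$.

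Put $N=\lceil4h/\lambda\rceil$, and take a union bound over $6h\le k\le j\le N$. Except with probability $2Ne^{-6h}$, every pair $(x_k,x_{j+1})$ with $j\le N$ and length greater than $t$ satisfies

$$k\le\kappa_j:=6h+je^{\lambda j+2-t}.$$

The number of $j\le N$ such that $J_j=\{k\}$ for some $k\le\kappa_j$ is a sum of independent indicators. Its mean is at most

$$\sum_{j\le N}\Big(\frac{6h}j+2e^{2-t}(1+\lambda j)\Big)=O\big(h^2+h^2e^{-t}/\lambda\big).$$

This is at most $\mu:=Ce^a/h$ for an absolute constant $C\ge1$. The sum exceeds $3\mu$ with probability at most $e^{-\mu}\le e^{-h^2}$. Consequently,

$$\mathbb E(Y_i-3\mu)_+\le N\big(2Ne^{-6h}+e^{-h^2}\big)+\sum_{j>N}j\pi_j\le e^{-h}.$$

Apply (A10) with $y=3\mu$. ∎

*Proof of Theorem 3.3(ii) and (iii)* We first show that every design with budget $m$ satisfies

$$\mathbb E|\Pi|\le\Phi(a)+O(p\eta). \tag{A11}$$

If $a<6\eta$, this follows from $\Pi\subseteq T$, part (i) with $m=p$, and the Lipschitz property of $\Phi$. If $a>h$, we may enlarge the budget so that $a=h$.

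Now let $6\eta\le a\le h$. A pivotal edge $(u,v)$ outside $W(a-4\eta)$ is of at least one of two kinds:

- $c>L$ and its length exceeds $L-a+3\eta$;
- its length is at most $h$, and $u$ is counted in Lemma A.6(a).

On average there are $O(p/h)$ edges of the first kind. The number of edges of length at most $h$ leaving a given node has second moment $O(h^2)$. By Cauchy–Schwarz, the second kind contributes $O\big((ph^{-3}\cdot ph^2)^{1/2}\big)=O(p)$. By (A9), $\mathbb E|\Pi|\le\Phi(a-4\eta)+O(p)$, which gives (A11).

Multiplying Lemma 3.2(a) by $1-q$ and rearranging yields $\mathbb E|\tilde E\cap E|\le\mathbb E|\Pi|+q\,\mathbb E|\tilde E|$. With (A11), this proves (ii).

For (iii), note that $|\tilde E\triangle T|\ge|T|-|\tilde E\cap E|+|\tilde E\setminus E|$. Since $q\le1/2$, Lemma 3.2(a) gives

$$\mathbb E|\tilde E\triangle T|\ge\mathbb E|T|-\mathbb E|\Pi|.$$

For the GCP we have $|\hat E\triangle T|\le|T|-|\Pi|+|\hat E\triangle\Pi|$. The claim follows from part (i), (A11) and $\Phi(0)\ge ph/2$. ∎

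### Appendix A.5: Proof of Theorem 3.7

*Proof of (i)* It suffices to show that $\mathbb P[\hat{\mathcal D}_k\ne\mathcal D_k]=O(1/h)$ whenever

$$\lambda(p-k)\le h-a-9\sqrt h .$$

We always have $\mathcal D_k\subseteq\hat{\mathcal D}_k$, so only false inclusions need to be excluded.

Put $k'=\lfloor(a+3\sqrt h)/\lambda\rfloor\le k$. Discard the first $k-k'$ nodes, together with any targets among them. An inclusion between the signatures of two retained nodes remains valid after this operation. Moreover, no discarded node belongs to $\hat{\mathcal D}_k$ if the retained signature of $k$ is nonempty, as it will be on the event below.

We may therefore work in the retained graph. It is distributed as the first $p'$ nodes of $G$, where $\lambda p'\le h-6\sqrt h$. In it, $k$ has label $k'$, and $3\sqrt h-1\le b_{k'}\le3\sqrt h$.

Let $r=\lceil\sqrt h\rceil$. The number of parents of $k$ within distance $2\sqrt h$ is binomial with mean at least $2\sqrt h-1$. By Chernoff's bound and (P3), with probability $1-O(1/h)$ the node $k$ has distinct parents $u_1,\dots,u_r$ with private targets $i_1,\dots,i_r$.

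Set $B_j=\{x:i_j\preceq x\prec k\}$. A node of $B_j$ is an ancestor of $u_j$ and of no other parent of $k$, so the sets $B_j$ are disjoint. The event $\{x\prec k\}$ is independent of $\mathcal A_x$. Hence (A1) and Lemma A.1(a) give

$$\mathbb E\sum_{x\prec k}|\mathcal A_x|\le\lambda k'\rho e^{\lambda k'}\le he^{3\sqrt h}.$$

With probability $1-O(1/h)$, we therefore also have $|B_j|\le h^2e^{3\sqrt h}$ for all $j$.

Condition on $\mathcal F_k$, and suppose that these events hold. Let $v\notin\mathcal D_k$ satisfy $\mathcal A_k\subseteq\mathcal A_v$. Then $v\notin \mathrm{An}(k)$, since otherwise $v\in B_1\cap B_2$. A path from $i_j$ to $v$ avoids $k$. It thus leaves $\mathrm{An}(k)$ along an edge from $B_j$ to one of the $Z_v$ ancestors of $v$ in $G_k$.

Given $G_k$, the events that such edges exist are independent for $j=1,\dots,r$, with probabilities at most $\lambda|B_j|Z_v$. By Lemma A.1(a), the expected number of such nodes $v$ is at most

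$$p'\big(\lambda h^2e^{3\sqrt h}\big)^r\,r!\,e^{r\lambda p'}\le he^{L}\big(e^{h-L-2\sqrt h}\big)^r\le he^{-h}.$$

Here we used $rh^2\le e^{\sqrt h}$ and $h\le L$. This proves (i). ∎

*Proof of (ii)* If $c\le L$ and $a<6\eta$, the bound is trivial. Otherwise $a\ge6\eta$, and as before we may assume $a\le h$.

Call $k$ *early* if $\lambda(p-k)\ge h-a+4\eta$. The other nodes form a fraction at most $(h-a)/c+O(\eta/h)$ of $V$. By Lemma 3.2(b), it suffices to show that on average only $O(p/h)$ early nodes lack an outgoing edge in $T\setminus\Pi$.

Suppose that $c\le L$. An early node has $\lambda k\le a-4\eta$. By Lemma A.6(a), on average all but $O(ph^{-3})$ such nodes have empty signature, and hence no pivotal outgoing edge. Each early node has a child with probability at least $1-h^{-4}$, and the edge to its smallest child lies in $T$.

Suppose instead that $c>L$. With probability at least $1-2/h$, an early node has an outgoing edge with length in $(L-a+3\eta,\ L-a+4\eta]$. Such lengths are at most $L-2\eta$. By (A1), the expected number of its outgoing edges of length at most $L-2\eta$ that lie outside $T$ is at most

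$$\sum_{n:\,\lambda n\le L-2\eta}q\lambda e^{\lambda n}\le h^{-2}.$$

By Lemma A.6(b), on average only $O(p/h)$ nodes have a pivotal outgoing edge longer than $L-a+3\eta$. This proves (ii). ∎
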